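\documentclass[conference,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\proj}{\mathrm{proj}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}} \newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}} \newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}} \newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}} \newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}} \newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}} \newcommand{\bh}{\mathbf{h}}
\newcommand{\bm}{\mathbf{m}} \newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}} \newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}} \newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}} \newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}} \newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
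\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{A Direct Proof of the Tracking Bound for Optimal Power Flow
Controllers Under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the primal-dual controllers of Dall'Anese, Simonetto,
and Dhople, which steer distributed energy resources (DERs) toward solutions
of a time-varying optimal power flow (OPF) problem over a lossy channel, and
gives a short, self-contained proof of their tracking theorem. The update
direction, measured from its value at the optimizer, is split into three
vectors: one has a positive component along the tracking error, one is
orthogonal to it, and one is bounded. No auxiliary lemma is needed. The
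original stepsize range, rate, and error bound are recovered, and the same
lines give: i) a smaller contraction factor, and ii) a guarantee for partial
updates of the multipliers. Two corrections to the original statement are
shown to be necessary: the asymptotic bound is an inequality, and the
Lipschitz hypothesis must cover the current setpoint.
\end{abstract}

\section{Introduction}

A distribution feeder can be kept near the solution of a changing optimal
power flow (OPF) problem by running one primal-dual step per sampling period,
with measured voltages standing in for load data. If the multipliers reach
the distributed energy resources (DERs) through a lossy channel, each DER
acts on outdated information. The main theorem of Dall'Anese, Simonetto, and
Dhople~\cite[Thm.~1]{DSD} says that tracking survives such losses. The
iterates approach, at a linear rate, a ball around the regularized optimizer,
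and the radius is explicit in the delays, the measurement errors, and the
drift of the problem.

The argument indicated in~\cite{DSD} has four parts: i) strong monotonicity
and Lipschitz continuity of the saddle-point map~\cite[Lemma~1]{DSD}, an
estimate of the kind developed in~\cite{KNS} for nonlinear constraints;
ii) a bound on the gradient error caused by lost
packets~\cite[Lemma~2]{DSD}; iii) a bound on the drift of the optimal
multipliers, taken from~\cite{SL}; and iv) the fixed-point argument
of~\cite{Pursuit}, later extended in~\cite{BDS}. The shortest available form
of iv) appears to be~\cite[Thm.~1]{BD}. It takes the contraction, the error
bound, and the drift as hypotheses, so i)--iii) must still be supplied. The
results of~\cite{BD} that treat delays directly need either a max-norm
contraction or a Euclidean factor below $1/\sqrt{2}$, which the factor
in~\cite{DSD} never reaches.

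The present paper replaces this chain with one computation on a single step.
The voltage constraints are affine, so the primal-dual coupling is orthogonal
to the tracking error, and i) reduces to four relations that can be read off
a formula. Part ii) becomes a bound on how far one vector moves per step, and
iii) follows from a closed form for the optimal multipliers. In place of iv),
two optimality conditions are added. The computation also gives a smaller
constant, and it covers the scheme with fast local updates, for which
\cite{DSD} gives no proof.

The underlying ideas are known. The recursion ``contraction plus error plus
drift'' is that of~\cite{SL,Pursuit,BD}, and the form of the contraction
factor is classical for projection methods~\cite{BT}. Bounding a delay by a
sum of increments is done in~\cite{DSD} and is standard in asynchronous
computation~\cite{BT}. The splitting of a primal-dual operator into monotone
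and skew parts is taken from~\cite{BC}; see~\cite{Dirren} for contraction
proofs built on it in the static case. The contribution is the shorter route
through these ideas, together with the corrected and sharper statement.

\section{Time-varying optimal power flow}

The feeder\footnote{Bold symbols are vectors or matrices, and $(\bx,\by)$
stacks two column vectors. The Euclidean inner product is
$\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the Euclidean or spectral
norm. The operations $|\cdot|$ and $[\cdot]_+:=\max\{0,\cdot\}$ and vector
inequalities act entrywise. The nearest point of a closed convex set $\cY$ to
$\bx$ is $\proj_{\cY}\{\bx\}$.} has a set $\cG$ of DERs and a set $\cM$ of
$M$ monitored nodes. At time $k=0,1,\ldots$, the operating region for the
real and reactive powers $\bu_i=(P_i,Q_i)$ of DER $i$ is a nonempty compact
convex set $\cY_i^k\subset\mathbb{R}^2$. Let $\bu$ stack the $\bu_i$, and let
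$\cY^k:=\prod_{i\in\cG}\cY_i^k$. The setpoint $\bu^k$ in force at time $k$
was computed one step earlier and may lie outside $\cY^k$. Accordingly, put
$\cU^k:=\cY^k\cup\{\bu^k\}$.

\subsection{Target Problem}

The voltage magnitudes at the monitored nodes are modeled by the affine map
\begin{equation}
\bv^k(\bu):=\sum_{i\in\cG}(\bxi_i^k)^\sfT\bu_i+\bc^k ,
\end{equation}
where $\bxi_i^k\in\mathbb{R}^{2\times M}$ holds the sensitivities to DER $i$
and $\bc^k$ absorbs all loads. Define
$\bg^k:=V^{\min}\mathbf{1}-\bv^k$,
$\bar\bg^k:=\bv^k-V^{\max}\mathbf{1}$, and $\bh^k:=(\bg^k,\bar\bg^k)$.
The linearized OPF problem is
\begin{equation}\label{eq:opf}
\min_{\bu\in\cY^k}\ f^k(\bu):=\sum_{i\in\cG}f_i^k(\bu_i)
\quad\text{s.t.}\quad \bh^k(\bu)\le\mathbf{0}.
\end{equation}
The assumptions are numbered as in~\cite{DSD}.

\smallskip
\noindent\emph{Assumption 1}. Every $f_i^k$ is convex and continuously
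differentiable, and $\nabla f^k$ is $L$-Lipschitz on $\cU^k$.\hfill$\Box$

\smallskip
\noindent\emph{Assumption 2}. Problem~\eqref{eq:opf} is feasible for every
$k$.\hfill$\Box$

\smallskip
As in~\cite{DSD}, the constants $G,X_i,K,\bar K$ satisfy, for all $k$ and all
$\bu\in\cU^k$,
\begin{equation}\label{eq:constants}
\begin{aligned}
\|\nabla\bv^k\|&\le G, & \|\bxi_i^k\|&\le X_i,\\
\|\bg^k(\bu)\|&\le K, & \|\bar\bg^k(\bu)\|&\le\bar K .
\end{aligned}
\end{equation}
The Jacobian $\bA^k$ of $\bh^k$ stacks those of $-\bv^k$ and $\bv^k$. Hence
$\|\bA^k\|\le\sqrt2\,G$, and for $\blambda=(\bgamma,\bmu)$ the $i$th block of
$(\bA^k)^\sfT\blambda$ is $\bxi_i^k(\bmu-\bgamma)$.

\subsection{Objective}

For fixed $\nu,\epsilon>0$, the regularized Lagrangian of~\eqref{eq:opf} is
\begin{equation*}
\cL^k(\bu,\blambda):=f^k(\bu)+\blambda^\sfT\bh^k(\bu)
+\frac{\nu}{2}\|\bu\|^2-\frac{\epsilon}{2}\|\blambda\|^2 .
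\end{equation*}
Let $\bz^{*,k}=(\bu^{*,k},\blambda^{*,k})$ be its saddle point on
$\cY^k\times\mathbb{R}_+^{2M}$, and let $\bz^k=(\bu^k,\blambda^k)$ be the
state of the controller described below. The aim is to bound the tracking
error $\delta_k:=\|\bz^k-\bz^{*,k}\|$.

\section{Analysis of feedback controllers}

\subsection{Preliminaries}

For fixed $\bu$, the unique maximizer of $\cL^k$ over
$\blambda\ge\mathbf{0}$ is $[\bh^k(\bu)]_+/\epsilon$. Thus\footnote{This also
shows that the saddle point exists and is unique. The maximum value
$f^k+\frac{\nu}{2}\|\bu\|^2+\frac{1}{2\epsilon}\|[\bh^k]_+\|^2$ is
differentiable and strictly convex, so it has exactly one minimizer
$\bu^{*,k}$ on $\cY^k$. Its gradient there is
$\nabla_{\bu}\cL^k(\bu^{*,k},\blambda^{*,k})$, so $\bu^{*,k}$ also minimizes
$\cL^k(\cdot,\blambda^{*,k})$ on $\cY^k$.}
\begin{equation}\label{eq:multiplier}
\blambda^{*,k}=[\bh^k(\bu^{*,k})]_+/\epsilon .
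\end{equation}
The next two assumptions limit how fast the problem changes.

\smallskip
\noindent\emph{Assumption 3}. For all $k$,
$\|\bu^{*,k+1}-\bu^{*,k}\|\le\sigma_{\bu}$.\hfill$\Box$

\smallskip
\noindent\emph{Assumption 4}. From $k$ to $k+1$, each entry of
$\bg^k(\bu^{*,k})$ changes by at most $\sigma_d$, and each entry of
$\bar\bg^k(\bu^{*,k})$ by at most $\sigma_{\bar d}$.\hfill$\Box$

\smallskip
Let $\sigma_{\bz}$ be any constant such that
\begin{equation}\label{eq:drift}
\|\bz^{*,k+1}-\bz^{*,k}\|\le\sigma_{\bz}\quad\text{for all }k.
\end{equation}
Since $[\cdot]_+$ is $1$-Lipschitz, \eqref{eq:multiplier} shows that
$\sigma_{\bz}^2=\sigma_{\bu}^2+M(\sigma_d^2+\sigma_{\bar d}^2)/\epsilon^2$
is one valid choice.

The controller keeps its multipliers in compact intervals
$\cD_\gamma,\cD_\mu\subset\mathbb{R}_+$. As in~\cite{KNS}, to
which~\cite{DSD} refers for this choice, the box
$\cD:=\cD_\gamma^M\times\cD_\mu^M$ contains the optimal multipliers
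$\blambda^{*,k}$. By~\eqref{eq:multiplier}, the intervals $[0,K/\epsilon]$
and $[0,\bar K/\epsilon]$ always qualify.

\subsection{Feedback Controllers}

A DER uses the multipliers only through $\bpi^k:=\bmu^k-\bgamma^k$. Let
$\tilde\bpi_i^k$ be the copy of this vector held by DER $i$, and let $\bm^k$
collect the measured voltage magnitudes. Starting from $\bu^0$ and
$\blambda^0\in\cD$, the controller of~\cite{DSD} repeats three steps.

\begin{subequations}\label{eq:controller}
\smallskip
\noindent\textbf{[S1]} Each DER $i\in\cG$ computes
\begin{equation}
\bu_i^{k+1}=\proj_{\cY_i^k}\big\{\bu_i^k-\alpha\big(\nabla f_i^k(\bu_i^k)
+\nu\bu_i^k+\bxi_i^k\tilde\bpi_i^k\big)\big\}.
\end{equation}

\noindent\textbf{[S2]} For each $n\in\cM$, an aggregator computes and
broadcasts
\begin{align}
\gamma_n^{k+1}&=\proj_{\cD_\gamma}\{\gamma_n^k
+\alpha(V^{\min}-m_n^k-\epsilon\gamma_n^k)\},\label{eq:gamma}\\
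\mu_n^{k+1}&=\proj_{\cD_\mu}\{\mu_n^k
+\alpha(m_n^k-V^{\max}-\epsilon\mu_n^k)\}.\label{eq:mu}
\end{align}
\end{subequations}

\noindent\textbf{[S3]} Each DER overwrites the entries of its copy for which
new values have arrived, and keeps the others.

\smallskip
Let $D_\gamma$ and $D_\mu$ bound $\|\bgamma^k\|$ and $\|\bmu^k\|$ for all
$k$. The measurements and the channel are constrained as follows.

\smallskip
\noindent\emph{Assumption 5}. The mismatch $\bw^k:=\bm^k-\bv^k(\bu^k)$
satisfies $\|\bw^k\|\le e_d$ for all $k$.\hfill$\Box$

\smallskip
\noindent\emph{Assumption 6}. The entries held by DER $i$ are at most $E_i$
steps old. That is, $\tilde\pi_{i,n}^k=\pi_n^{\ell}$ for some
$\ell=\ell_{i,n}(k)$ with $[k-E_i]_+\le\ell\le k$.\hfill$\Box$

\smallskip
The two dual gradient errors of~\cite{DSD} are $-\bw^k$ and $\bw^k$, so
Assumption~5 is the one made there. Loss of whole packets, as in~\cite{DSD},
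is the case of Assumption~6 in which $\ell_{i,n}(k)$ does not depend on $n$.
Define
\begin{align*}
\eta&:=\min\{\nu,\epsilon\},\qquad
L_0:=\max\{L+\nu,\epsilon\}+\sqrt2\,G,\\
C&:=K+\bar K+\epsilon(D_\gamma+D_\mu)+2e_d,\\
e_u&:=\alpha C\Big(\sum_{i\in\cG}E_i^2X_i^2\Big)^{1/2},\qquad
e:=\sqrt{e_u^2+2e_d^2}.
\end{align*}
The constants $\eta$, $e_u$, and $e$ are exactly those of~\cite{DSD}.

\smallskip
\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--6 hold. Fix any $\Lambda\ge L_0$ and any stepsize
$0<\alpha<2\eta/\Lambda^2$, so that
\begin{equation}
\rho(\alpha):=\sqrt{1-2\eta\alpha+\alpha^2\Lambda^2}<1 .
\end{equation}
Put $B:=(\alpha e+\sigma_{\bz})/(1-\rho(\alpha))$. Then the iterates
of~\eqref{eq:controller} satisfy
\begin{equation}\label{eq:recursion}
\delta_{k+1}-B\le\rho(\alpha)\,(\delta_k-B)\quad\text{for all }k\ge0 .
\end{equation}
In particular, $[\delta_k-B]_+$ tends to zero Q-linearly, and
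\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\|\bz^k-\bz^{*,k}\|
\le\frac{\alpha e+\sigma_{\bz}}{1-\rho(\alpha)} .
\end{equation}
\hfill$\Box$
\end{theorem}

\smallskip
The complete proof is in the Appendix; it rests on the
splitting~\eqref{eq:split}. The stepsize range, rate, and bound
of~\cite[Thm.~1]{DSD} are obtained by taking $\Lambda$ equal to
\begin{equation*}
L_{\nu,\epsilon}:=\sqrt{(L+\nu+2G)^2+2(G+\epsilon)^2}.
\end{equation*}
This choice is allowed because
\begin{equation}\label{eq:compare}
L_0\le\max\{L+\nu+2G,\ \sqrt2\,(G+\epsilon)\}<L_{\nu,\epsilon}.
\end{equation}
It gives $\rho(\alpha)^2\ge1-\eta^2/L_{\nu,\epsilon}^2\ge2/3$, which is why
the Euclidean delay result~\cite[Thm.~3]{BD} cannot be applied with this
factor. The choice $\Lambda=L_0$ gives a wider stepsize range and a smaller
factor. The two corrections to the statement in~\cite{DSD} are explained
next.

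\smallskip
\begin{remark}
In~\cite{DSD}, \eqref{eq:limsup} is printed with an equality sign, although
the text describes it as a bound. Equality is impossible when
$\alpha e+\sigma_{\bz}>0$. Indeed, by~\eqref{eq:compare}, replacing
$\Lambda=L_{\nu,\epsilon}$ with $\Lambda=L_0$ strictly lowers the right-hand
side for the same sequence.\hfill$\Box$
\end{remark}

\smallskip
\begin{remark}\label{rem:domain}
In~\cite{DSD}, the Lipschitz condition is stated on $\cY^k$, while the
argument needs it at the pair $\bu^k,\bu^{*,k}$. Assumption~1 makes this
explicit. It coincides with the original condition whenever $\bu^k\in\cY^k$,
and it is implied by the global condition adopted later in~\cite{BDS}.
Section~\ref{sec:examples} shows that the theorem is false if $\bu^k$ is left
out.\hfill$\Box$
\end{remark}

\subsection{Fast local updates}

In the second scheme of~\cite{DSD}, a DER $i\in\cG\cap\cM$ that misses a
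broadcast advances its own copies of $\gamma_i$ and $\mu_i$
through~\eqref{eq:gamma}--\eqref{eq:mu}, using the measurement $m_i^k$, and
freezes the other entries. These two copies start from the aggregator's
values and obey the same recursion with the same input, so they remain equal
to $\gamma_i^k$ and $\mu_i^k$. Thus $\ell_{i,i}(k)=k$, and for $n\ne i$ the
index $\ell_{i,n}(k)$ is the time of the last reception. If at most $E_i$
consecutive broadcasts are missed, Assumption~6 holds and
Theorem~\ref{thm:main} applies with the same constants. No claim is made for
variants in which the aggregator iterates on a slower clock or uses a
different measurement of node $i$.

\section{Examples}\label{sec:examples}

Two cases clarify Remark~\ref{rem:domain}.

\emph{Case 1}: The photovoltaic study in~\cite{DSD} uses the costs
$f_i^k=c_qQ_i^2+c_p(P_{\mathrm{av},i}^k-P_i)^2$. Their gradients are
Lipschitz on the whole plane with $L=2\max\{c_p,c_q\}$. Assumption~1
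therefore holds however the operating regions move.

\emph{Case 2}: Take one DER and one node whose voltage is constant, strictly
within its limits, and measured exactly. Let no packets be lost, and let
$\cD=[0,1]^2$ and $\blambda^0=\mathbf{0}$, so that the multipliers stay at
zero. Put $I^k=[0,1]$ for even $k$ and $I^k=[-1,0]$ for odd $k$, and set
\begin{equation*}
\cY^k=I^k\times\{0\},\qquad f^k(P,Q)=2\,\mathrm{dist}(P,I^k)^2 .
\end{equation*}
Each $f^k$ is convex and continuously differentiable, and its gradient
vanishes on $\cY^k$. Moreover, $\bz^{*,k}=\mathbf{0}$ for all $k$. If the
Lipschitz condition were imposed on $\cY^k$ alone, all assumptions would hold
with $L=G=e=\sigma_{\bz}=0$. For $\nu=\epsilon=1$, the stepsize $\alpha=1/2$
is below $2\eta/L_{\nu,\epsilon}^2=2/3$, so~\eqref{eq:limsup} would force
$\delta_k\to0$. However, if $P^k\in[-1,1]\setminus I^k$, then
$P^{k+1}=\proj_{I^k}\{-3P^k/2\}$. From the feasible start $P^0=1$, the
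iterates are
\begin{equation*}
1,\ \tfrac12,\ -\tfrac34,\ 1,\ -1,\ 1,\ -1,\ \ldots
\end{equation*}
and $\delta_k=1$ for all $k\ge3$.

\section{Concluding Remarks}

This paper derived the tracking theorem of~\cite{DSD} from one splitting of
the controller step. The same computation lowered the contraction factor and
covered multipliers of unequal ages. It also shows which hypotheses matter:
Assumption~2 is never used, and Assumptions~3 and~4 enter only
through~\eqref{eq:drift}.

\section*{Appendix}

\emph{Proof of Theorem~\ref{thm:main}}. Fix $k$, drop it from
$f^k,\bh^k,\bA^k,\bz^{*,k}$, and write
\begin{equation*}
\bd=(\ba,\bb):=(\bu^k-\bu^*,\blambda^k-\blambda^*),\qquad
\by:=\bz^{k+1}-\bz^* .
\end{equation*}
Let $\bphi$ stack the directions in~\eqref{eq:controller}, so that
$\bz^{k+1}=\proj_{\cY^k\times\cD}\{\bz^k-\alpha\bphi\}$. The exact direction
$(\nabla_{\bu}\cL^k,-\nabla_{\blambda}\cL^k)$ at $\bz^*$ is
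\begin{equation*}
\bphi^*:=\big(\nabla f(\bu^*)+\nu\bu^*+\bA^\sfT\blambda^*,\
\epsilon\blambda^*-\bh(\bu^*)\big).
\end{equation*}
Since $\bh$ is affine, subtraction gives $\bphi-\bphi^*=\bp+\bs+\br$, where
\begin{equation}\label{eq:split}
\begin{aligned}
\bp&:=\big(\nabla f(\bu^k)-\nabla f(\bu^*)+\nu\ba,\ \epsilon\bb\big),\\
\bs&:=\big(\bA^\sfT\bb,\ -\bA\ba\big),\\
\br&:=\big(\{\bxi_i^k(\tilde\bpi_i^k-\bpi^k)\}_{i\in\cG},\
\bw^k,\ -\bw^k\big).
\end{aligned}
\end{equation}

The first-order optimality condition of the projection, tested at $\bz^*$, is
$\langle\bd-\alpha\bphi-\by,\by\rangle\ge0$. That of the saddle point, tested
at $\bz^{k+1}$, is $\langle\alpha\bphi^*,\by\rangle\ge0$. Their sum reads
$\|\by\|^2\le\langle\bd-\alpha(\bp+\bs+\br),\by\rangle$, so by
Cauchy--Schwarz
\begin{equation}\label{eq:step}
\|\by\|\le\|\bd-\alpha(\bp+\bs)\|+\alpha\|\br\| .
\end{equation}

For the first term, convexity gives
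$\langle\nabla f(\bu^k)-\nabla f(\bu^*),\ba\rangle\ge0$.
Reading~\eqref{eq:split} block by block,
\begin{align*}
\langle\bp,\bd\rangle&\ge\eta\|\bd\|^2, &
\|\bp\|&\le\max\{L+\nu,\epsilon\}\|\bd\|,\\
\langle\bs,\bd\rangle&=0, &
\|\bs\|&\le\sqrt2\,G\|\bd\| .
\end{align*}
Hence $\|\bp+\bs\|\le\Lambda\|\bd\|$, and expanding the square yields
\begin{equation*}
\|\bd-\alpha(\bp+\bs)\|^2\le(1-2\eta\alpha+\alpha^2\Lambda^2)\|\bd\|^2
=\rho(\alpha)^2\delta_k^2 .
\end{equation*}

For the second term, clipping to an interval cannot lengthen a step that
starts inside it. By~\eqref{eq:constants} and Assumption~5, one step
therefore moves $\bgamma$ by at most $\alpha(K+e_d+\epsilon D_\gamma)$ and
$\bmu$ by at most $\alpha(\bar K+e_d+\epsilon D_\mu)$. So
$\|\bpi^{j+1}-\bpi^j\|\le\alpha C$ for all $j$. By Assumption~6, entrywise,
\begin{equation*}
|\tilde\bpi_i^k-\bpi^k|\le\sum_{j=[k-E_i]_+}^{k-1}|\bpi^{j+1}-\bpi^j| .
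\end{equation*}
Taking norms gives $\|\tilde\bpi_i^k-\bpi^k\|\le\alpha CE_i$, and thus
$\|\br\|^2\le e_u^2+2e_d^2=e^2$.

Finally, \eqref{eq:drift} and~\eqref{eq:step} give
\begin{equation*}
\delta_{k+1}\le\|\by\|+\sigma_{\bz}
\le\rho(\alpha)\,\delta_k+\alpha e+\sigma_{\bz} .
\end{equation*}
This is~\eqref{eq:recursion}, because
$\alpha e+\sigma_{\bz}=(1-\rho(\alpha))B$. Taking positive parts and
iterating gives $[\delta_k-B]_+\le\rho(\alpha)^k[\delta_0-B]_+$,
and~\eqref{eq:limsup} follows.\hfill$\Box$

\end{document}
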